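\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}_\delta}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{The leading term of the discretization error in the optimal dividend problem of a catastrophe insurer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper we determine the error of the grid approximation of Albrecher, Azcue and Muler for the maximal expected discounted dividends of an insurer with shot-noise Cox claim arrivals. For all claim and intensity jump distributions with finite means, the uniform error of the surplus discretization with time step $\delta$ is of exact order $\delta$. If the claims have a bounded continuous density, we identify the leading term of the error at almost every state. This requires no assumption on the smoothness of the value function, the shape of the action region or the uniqueness of optimal strategies. The coefficient solves a second control problem, posed over the optimal paths of the first, and Richardson extrapolation removes the leading term. If the intensity is also rounded up in each step to a uniform grid of width $\Delta$, the uniform error is of exact order $\min\{1,\delta+\Delta/\delta\}$ as $\delta,\Delta\to0$. That scheme therefore converges uniformly if and only if $\Delta/\delta\to0$. A geometric intensity grid gives error $O(\delta)$ with $O(\delta^{-2}\log(1/\delta))$ states.
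\end{abstract}

\section{Introduction}

The maximization of expected discounted dividends until ruin goes back to de Finetti \cite{DF}. Already in the Cram\'er-Lundberg model the solution is in general a band strategy and the value function need not be differentiable, see Gerber \cite{Ge} and Azcue \& Muler \cite{AM05}. In richer models one therefore relies on numerical schemes. For catastrophe risks, a standard model for the claim arrivals is the Cox process with shot-noise intensity, see e.g.\ Dassios \& Jang \cite{DJ} and Albrecher \& Asmussen \cite{AA}. The dividend problem for this model was studied by Albrecher, Azcue \& Muler \cite{AAM}. Building on \cite{AM21}, they introduced the value $V^\delta$ of the best strategy that acts on a surplus grid with time step $\delta$. Their main result \cite[Thm.6.9]{AAM} is that $V^{\delta/2^k}$ converges uniformly to the optimal value function $V$ as $k\to\infty$. They also treat a scheme in which the intensity is rounded to a grid of width $\Delta$, and in \cite{AAM25} they extend the method to a model with a climate tipping point.

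These results give no information on the size of the error. For self-exciting arrivals, Aubert, Chevalier \& Ly Vath \cite{ACL} solve a dividend problem by a monotone finite-difference scheme, and Agostino \& Mastrolia \cite{AgM} prove convergence of a Markov chain approximation for singular control. Error bounds are available in deterministic control, see e.g.\ de Frutos \& Novo \cite{FN} and Basti \& Camilli \cite{BC}, but these do not cover singular controls, ruin or unbounded jump rates. Expansions of the error, like the one of Talay \& Tubaro \cite{TT}, usually rest on smoothness of the solution, which cannot be expected here.

In this paper we sharpen the main theorem of \cite{AAM} to a first-order expansion. Let $p$ be the premium rate. We first show, for all claim and intensity jump distributions with finite means, that
\[
(p/2-o(1))\,\delta\le\sup_{x,\lambda}\,(V-V^\delta)(x,\lambda)\le C\delta .
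\]
Our main result, Theorem \ref{main}, assumes in addition that the claims have a bounded continuous density. It states that
\[
V(x,\lambda)-V^\delta(x,\lambda)=p\delta\,K(x,\lambda)+(x-\rho^\delta(x))(V_x(x,\lambda)-1)+o(\delta),
\]
where $\rho^\delta(x)$ is the grid point below $x$ and $K>0$ is the unique bounded solution of an explicit equation. The expansion holds pointwise on a set of full measure. This set contains every state with positive surplus and intensity above the base level at which $V_x$ exists. Finally, we show that the fully discrete scheme has uniform error of exact order $\min\{1,\delta+\Delta/\delta\}$ for small $\delta$ and $\Delta$, and that a different intensity grid removes the term $\Delta/\delta$.

Several of the tools are classical. The reduction to a deterministic problem between jumps is taken from the theory of piecewise deterministic processes, see Davis \cite{Da}. Semiconvexity and the propagation of differentiability along optimal paths are used as in Cannarsa \& Sinestrari \cite{CS}, and relaxed upper and lower limits as in Barles \& Souganidis \cite{BS}. The minimization over optimal paths in the formula for $K$ is in the spirit of the envelope theorem of Danskin \cite{Dan}.

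Section \ref{s2} recalls the model and the scheme, and Section \ref{s3} contains estimates that are uniform in the intensity. The order of the error is found in Section \ref{s4} and its leading term in Section \ref{s5}. Section \ref{s6} deals with the intensity grid and Section \ref{s7} concludes. The proofs are collected in the appendix.

\section{The model}\label{s2}

We work in the setting of \cite{AAM}. The free surplus and the intensity of the claim number process $N_t$ are
\[
X_t=x+pt-\sum_{j=1}^{N_t}U_j,\qquad
\lambda_t=\lambda^c_t+\sum_{T_k\le t}Y_ke^{-d(t-T_k)},\qquad
\lambda_t^c=\ul+e^{-dt}(\lambda-\ul),
\]
with $p,d>0$ and initial state $(x,\lambda)\in S:=[0,\infty)\times[\ul,\infty)$. The catastrophe times $T_k$ form a Poisson process of rate $\beta>0$. The claims $U_j$ and the jumps $Y_k$ are independent copies of positive random variables $U$ and $Y$ with finite means and distribution functions $F_U=1-\overline F_U$ and $F_Y$. In \cite{AAM} the premium carries a positive safety loading, which plays no role in our arguments.

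A strategy $L$ is an adapted, non-negative, non-decreasing c\`adl\`ag process with $L_t\le X_t$ before the ruin time $\tau^L=\inf\{t:X_t-L_{t^-}<0\}$. Nothing is paid from $\tau^L$ on. For a discount rate $q>0$,
\[
V(x,\lambda)=\sup_L\E\int_{0^-}^{\tau^L}e^{-qt}dL_t .
\]

For $\delta>0$ put $h=p\delta$, $\G=\{0,h,2h,\dots\}$ and $\rho^\delta(x)=h\lfloor x/h\rfloor$. Three actions are available at a point of $\G$:
\begin{itemize}
\item $\mathbf E_0$: wait for a time $\delta$, or until the next claim or catastrophe if that comes first. Unless ruin has occurred, then pay the amount that brings the surplus $y$ to $\rho^\delta(y)$.
\item $\mathbf E_1$ (only for positive surplus): pay $h$ at once.
\item $\mathbf E_F$: pay the whole surplus and close the company.
\end{itemize}
The function $V^\delta$ is the supremum of the expected discounted dividends over the strategies composed of these actions, extended to $S$ by $V^\delta(x,\lambda)=x-\rho^\delta(x)+V^\delta(\rho^\delta(x),\lambda)$. Clearly $x\le V^\delta\le V\le x+p/q$. Let $\mathcal T_iw$ be the expected discounted dividends of the action $\mathbf E_i$ plus the expected discounted value of $w$ at its end state, this value being zero after ruin or closing. Put $\mathcal T=\max\{\mathcal T_0,\mathcal T_1,\mathcal T_F\}$.

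We use the following three facts from \cite{AAM}.
\begin{enumerate}
\item[(F1)] $V$ is continuous, and non-increasing in $\lambda$ (Propositions 3.1 and 3.2).
\item[(F2)] For every stopping time $\tau$ (Lemma 3.6),
\[
V(x,\lambda)=\sup_L\E\Big(\int_{0^-}^{\tau\wedge\tau^L}e^{-qt}dL_t+I_{\{\tau<\tau^L\}}e^{-q\tau}V(X_\tau-L_\tau,\lambda_\tau)\Big).
\]
\item[(F3)] On $\G\times[\ul,\infty)$, the iterates of $\mathcal T$ started from the function $x$ increase to $V^\delta$, and $V^\delta=\max\{\mathcal T_0V^\delta,\mathcal T_1V^\delta\}$ (Propositions 6.3 and 6.4, Remark 6.5). In particular $V^\delta$ is Borel.
\end{enumerate}

\section{Basic results}\label{s3}

The statements of this section are proved in Appendix \ref{a1}. Until the first claim or catastrophe, the controlled surplus is deterministic. Let $\X(x)$ be the set of c\`adl\`ag paths $\xi:[0,\infty)\to[0,\infty)$ whose dividends $\ell_t=x+pt-\xi_t$ are non-negative and non-decreasing. Grid strategies produce the subset $\X^\delta(x)$ of \emph{sawtooth paths}
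\[
\xi_t=z_{\lfloor t/\delta\rfloor}+h\{t/\delta\},\qquad z_n\in\G,\quad z_0\le x,\quad z_{n+1}\le z_n+h,
\]
where $\{\cdot\}$ is the fractional part. Define
\[
\kappa(\lambda)=q+\beta+\lambda,\qquad D_t=e^{-\int_0^t\kappa(\lambda_s^c)ds},\qquad c(x,\lambda)=qx+\lambda\E(U\wedge x),
\]
and, for a function $w$ on $S$,
\begin{align*}
Qw(x,\lambda)&=\lambda\int_{(0,x]}w(x-z,\lambda)dF_U(z)+\beta\int_0^\infty w(x,\lambda+y)dF_Y(y),\\
\br{w}_\xi&=\int_0^\infty D_t\,w(\xi_t,\lambda_t^c)\,dt .
\end{align*}
The initial intensity in $\br\cdot_\xi$ will be clear from the context. Note that $\br{Q1}_\xi\le\br\kappa_\xi=1$. We work with
\[
u=V-x,\qquad u^\delta=V^\delta-x,\qquad g=p-c+Qu .
\]
Then $0\le u^\delta\le u\le p/q$, and $u$ is non-decreasing in $x$.

\begin{lemma}\label{jump}
For all $(x,\lambda)\in S$,
\begin{equation}\label{fj}
u(x,\lambda)=\max_{\xi\in\X(x)}\br g_\xi,\qquad
u^\delta(x,\lambda)=\max_{\xi\in\X^\delta(x)}\br{p-c+Qu^\delta}_\xi .
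\end{equation}
Call the maximizers of the first problem optimal paths, and denote their set by $\Op(x,\lambda)$. For $\xi\in\X(x)$ and $t\ge0$,
\begin{equation}\label{dpp}
\Phi_t:=\int_0^tD_sg(\xi_s,\lambda_s^c)ds+D_tu(\xi_t,\lambda_t^c)\le u(x,\lambda).
\end{equation}
If $\xi\in\Op(x,\lambda)$, then equality holds and $\xi_{t+\cdot}\in\Op(\xi_t,\lambda^c_t)$.
\end{lemma}

Since the intensity is unbounded, discounting alone does not make (\ref{fj}) a contraction. The next lemma takes the place of this property. Put
\[
\alpha=\E(1\wedge(qU/p)),\qquad A=1+\beta/q+1/\alpha,\qquad B=q/(\alpha p),
\]
and call $\xi\in\X(x)$ \emph{good} for $(x,\lambda)$ if $\br g_\xi\ge u(x,\lambda)-1/(2B)$.

\begin{lemma}\label{comp}
The function $\psi=A-Bu$ takes values in $[1,A]$, and $\br{Q\psi}_\xi\le\psi(x,\lambda)-1/2$ for every good path. If $\varepsilon\ge0$ and $w$ is a bounded Borel function with
\[
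w(x,\lambda)\le\varepsilon+\sup\{\br{Qw}_\xi:\xi\text{ good for }(x,\lambda)\}\quad\text{on }S,
\]
then $w\le2A\varepsilon$.
\end{lemma}

In the sequel, $C$ and $M$ depend only on $p,q,d,\beta$ and $\alpha$ unless stated otherwise, and $C$ may change from line to line. The next result gives global versions of the local estimates in \cite[Sec.3]{AAM}.

\begin{proposition}\label{glob}
For $0\le x\le x'$ and $\ul\le\lambda\le\lambda'$:
\begin{enumerate}
\item[(1)] $u(x,\lambda)\le C/(1+\lambda)$;
\item[(2)] $0\le u(x,\lambda)-u(x,\lambda')\le C(\lambda'-\lambda)/(1+\lambda)$;
\item[(3)] $(1+\lambda_t^c)\,\xi_t\le M$ for all $\xi\in\Op(x,\lambda)$ and $t\ge0$;
\item[(4)] $0\le u(x',\lambda)-u(x,\lambda)\le C(x'-x)$.
\end{enumerate}
\end{proposition}

\begin{remark}\normalfont
By (3), any surplus above $M/(1+\lambda)$ is paid out at once. We do not use the threshold $p/q$ of \cite[Prop.5.1]{AAM}, because the proof given there leaves out the non-negative term $-d(\lambda-\ul)V_\lambda$ of the generator.
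\end{remark}

\section{Order of the error for the discretization of the surplus}\label{s4}

The following theorem needs no regularity of $F_U$ or $F_Y$, so it includes deterministic claims. Its proof is in Appendix \ref{a2}.

\begin{theorem}\label{rate}
For every $\delta>0$ we have $0\le V-V^\delta\le C\delta$ on $S$. Moreover,
\[
\liminf_{\delta\to0}\ \frac1\delta\,\sup_S\,(V-V^\delta)\ge\frac p2 .
\]
\end{theorem}

\section{Asymptotic expansion of the error}\label{s5}

Throughout this section, whose proofs are in Appendix \ref{a3}, we assume:
\begin{enumerate}
\item[(D)] $F_U$ has a density $f$ that is bounded and continuous on $[0,\infty)$.
\end{enumerate}
This covers exponential, Erlang, lognormal and Lomax claims. No further condition is put on $F_Y$. We first show that $V$ is semiconvex in the surplus.

\begin{proposition}\label{semi}
Assume (D). There is a non-decreasing function $\varpi$ with $\varpi(0^+)=0$ such that
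\begin{equation}\label{sc}
\frac{u(x,\lambda)-u(x-a,\lambda)}a\le\frac{u(x+a',\lambda)-u(x,\lambda)}{a'}+\varpi(a+a')
\end{equation}
whenever $(x,\lambda)\in S$, $0<a\le x$, $a'>0$ and $a+a'\le1$. In particular, $V(\cdot,\lambda)$ has one-sided derivatives everywhere and is differentiable outside a countable set.
\end{proposition}

From now on a subscript $x$ denotes the right derivative.

\begin{definition}
Let $\Lambda=[\ul,\infty)$ if $F_Y$ has a density, and $\Lambda=(\ul,\infty)$ otherwise. A state $(x,\lambda)$ with $\lambda\in\Lambda$ is regular if
\begin{itemize}
\item $x>0$ and $V(\cdot,\lambda)$ is differentiable at $x$, or
\item $x=0$ and $V(\cdot,\lambda_t^c+y)$ is differentiable at $pt$ for $dt\otimes dF_Y$-almost all $(t,y)$.
\end{itemize}
The set of regular states is denoted by $\R$.
\end{definition}

\begin{proposition}\label{reg}
Assume (D). The set $\R$ is Borel and has full Lebesgue measure in $S$. It contains $(0,\lambda)$ for almost every $\lambda$, and for every $\lambda$ if $F_Y$ has a density. If $(x,\lambda)\in\R$ and $\xi\in\Op(x,\lambda)$, then $\br{QI_{S\setminus\R}}_\xi=0$.
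\end{proposition}

Thus, along optimal paths from regular states, $\br{Qw}_\xi$ only involves the values of $w$ on $\R$. Define the cost rate
\begin{equation}\label{k}
k(x,\lambda)=\begin{cases}
\frac12\,Q(V_x-1)(x,\lambda)&\text{if }x>0,\\[0.1cm]
\frac12\,\big(q+\lambda-\lambda f(0)V(0,\lambda)\big)&\text{if }x=0.
\end{cases}
\end{equation}
We can now state our main result.

\begin{theorem}\label{main}
Assume (D). The equation
\begin{equation}\label{K}
K(x,\lambda)=\inf_{\xi\in\Op(x,\lambda)}\br{k+QK}_\xi,\qquad(x,\lambda)\in\R,
\end{equation}
has a unique bounded Borel solution, and $\inf_\R K>0$. For every $(x,\lambda)\in\R$, as $\delta\to0$,
\begin{equation}\label{exp}
V(x,\lambda)-V^\delta(x,\lambda)=p\delta\,K(x,\lambda)+(x-\rho^\delta(x))(V_x(x,\lambda)-1)+o(\delta).
\end{equation}
If moreover $x>0$ and $x_\delta\in\G$ satisfies $x_\delta=x+O(\delta)$, then
\[
V(x_\delta,\lambda)-V^\delta(x_\delta,\lambda)=p\delta\,K(x,\lambda)+o(\delta).
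\]
\end{theorem}

\begin{remark}\normalfont
Equation (\ref{K}) is the first-jump equation for minimizing, among the optimal strategies, the expected discounted integral of $k$ until ruin. The two lines of (\ref{k}) have a simple meaning. After each claim or catastrophe the scheme forces a payment of $h/2$ on average, and each unit of it loses $V_x-1$. Where the optimal surplus is zero, the scheme has to hold $h/2$ on average. Oscillating around a positive barrier and changing bands only at multiples of $\delta$ cost nothing to first order.
\end{remark}

The leading term can be removed without computing $K$.

\begin{corollary}\label{rich}
Assume (D), and let $\widetilde V^\delta(\cdot,\lambda)$ be the piecewise linear interpolation of the values of $2V^{\delta/2}-V^\delta$ on $\G$. Then $(V-\widetilde V^\delta)/\delta$ is bounded uniformly in $\delta$ and tends to zero at every regular state. Hence it tends to zero in $L^r_{\rm loc}(S)$ for $1\le r<\infty$.
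\end{corollary}

\section{Discretization of the intensity}\label{s6}

We now drop assumption (D). The proofs for this section are in Appendix \ref{a4}. Given a grid $\mathcal H\subset[\ul,\infty)$, let $\sigma(\lambda)=\min\{\lambda'\in\mathcal H:\lambda'\ge\lambda\}$. The fully discrete scheme of \cite[Secs.7--8]{AAM} and \cite[Sec.5]{AAM25} modifies the action $\mathbf E_0$ started at $\lambda\in\mathcal H$ as follows. Claims arrive with intensity $\sigma(\lambda^c_t)$. If the action ends at time $t$, the new intensity is $\sigma(\lambda^c_t+Y)$ in case of a catastrophe and $\sigma(\lambda_t^c)$ otherwise.

Let $\widehat{\mathcal T}_0$ be the resulting operator and $\widehat{\mathcal T}=\max\{\widehat{\mathcal T}_0,\mathcal T_1,\mathcal T_F\}$. The scheme computes the increasing limit $\widehat V$ of the iterates of $\widehat{\mathcal T}$ started from the function $x$, extended by
\[
\widehat V(x,\lambda)=x-\rho^\delta(x)+\widehat V(\rho^\delta(x),\sigma(\lambda)).
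\]
For the uniform grid $\mathcal H=\{\ul+m\Delta:m\ge0\}$ of \cite{AAM} we write $\widehat V^{\delta,\Delta}$.

\begin{theorem}\label{full}
There are $\delta_0,C_0>0$, depending on the model, such that for $0<\delta\le\delta_0$ and $0<\Delta\le1$ we have $\widehat V^{\delta,\Delta}\le V$ and
\[
C_0\min\Big\{1,\delta+\frac\Delta\delta\Big\}\le\sup_S\,(V-\widehat V^{\delta,\Delta})\le C\Big(\delta+\frac\Delta\delta\Big).
\]
In particular, as $\delta,\Delta\to0$, the scheme converges uniformly if and only if $\Delta/\delta\to0$.
\end{theorem}

\begin{remark}\normalfont
In \cite{AAM} the fixed point of $\widehat{\mathcal T}$ is identified with the grid value function for the intensity process $\sigma(\lambda_t)$. The two have to be distinguished: $\widehat{\mathcal T}$ restarts from the rounded intensity in each step, so that rounding errors accumulate. Theorem \ref{full} concerns the fixed point. It shows that repeatedly halving $\delta$ and $\Delta$ together does not lead to $V$. A term of the form $\Delta/\delta$ is familiar from upper bounds for semi-Lagrangian schemes, see the discussion in \cite{FN}; here it is also a lower bound.
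\end{remark}

On the uniform grid, an error $O(\delta)$ therefore requires $\Delta=O(\delta^2)$, that is, at least of the order of $\delta^{-3}$ states in a fixed rectangle. A grid that follows the decay of the intensity needs fewer.

\begin{proposition}\label{geo}
For $0<\delta\le1/2$ let $m_1=\lceil2\log(1/\delta)/(d\delta)\rceil$ and $\mathcal H=\{\ul+\delta e^{md\delta}:0\le m\le m_1\}$. Allow $\mathbf E_0$ only at surplus levels up to $M+h$, and impose $\mathbf E_F$ when the intensity exceeds $\max\mathcal H$. This scheme has $O(\delta^{-2}\log(1/\delta))$ states, and its value satisfies $0\le V-\widehat V\le C\delta$ on all of $S$.
\end{proposition}

\section{Conclusion and Outlook}\label{s7}

We have shown that the surplus discretization of \cite{AAM} is exactly of first order. For claims with a bounded continuous density we have identified its leading error term at all regular states. For implementations, the results suggest extrapolation in $\delta$, and they show that a uniform intensity grid has to be fine compared with the time step.

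The expansion (\ref{exp}) is pointwise, and we give no rate for its remainder. It also leaves out the kinks of $V$ and claim distributions with atoms. For the latter one may expect the coefficient to depend on the position of the atoms relative to the grid. It would also be interesting to extend the expansion to the models of \cite{AAM25} and \cite{ACL}.

\appendix
\section{Appendices}

\subsection{Proofs of Section \ref{s3}}\label{a1}

\noindent\textit{Proof of Lemma \ref{jump}.}
Apply (F2) at the time of the first claim or catastrophe. Before that time a strategy coincides with the dividends $\ell$ of some $\xi\in\X(x)$, and every such path can occur. A payment at that time can be omitted, because $V(y,\cdot)\ge a+V(y-a,\cdot)$ for $0\le a\le y$. Since $D_t$ is $e^{-qt}$ times the probability of no jump up to $t$,
\begin{equation}\label{Vform}
V(x,\lambda)=\sup_{\xi\in\X(x)}\Big(\int_{[0,\infty)}D_t\,d\ell_t+\br{QV}_\xi\Big).
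\end{equation}
Iterating the equation in (F3) up to the first jump gives the same formula for $V^\delta$ with $\X^\delta(x)$ in place of $\X(x)$. Indeed, the remainder at time $n\delta$ is at most $D_{n\delta}(x+nh+p/q)$, which tends to zero. In this case the supremum is attained by choosing a maximizing action in each step. Integration by parts gives
\begin{equation}\label{parts}
\int_{[0,\infty)}D_t\,d\ell_t=x+\int_0^\infty D_t\big(p-\kappa(\lambda_t^c)\xi_t\big)dt,
\end{equation}
and $Q$ maps the function $x$ to $(\lambda+\beta)x-\lambda\E(U\wedge x)$. This yields (\ref{fj}), with a supremum in the first equation.

By Helly's theorem, a maximizing sequence has a subsequence that converges a.e.\ to a path in $\X(x)$. The function $Qu(\cdot,\lambda)$ is non-decreasing and right-continuous, so $g(\cdot,\lambda)$ is upper semicontinuous. Also $g\le\kappa p/q$. By Fatou's lemma the limit path is optimal.

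Following $\xi$ up to time $t$ and an optimal path afterwards gives (\ref{dpp}). If $\xi$ is optimal, then $u(x,\lambda)=\br g_\xi\le\Phi_t$, which proves the last statement. \fin

We record two inequalities for later use. First, by distinguishing $U\le x$ and $U>x$,
\begin{equation}\label{elem}
a\overline F_U(x)+\E(U\wedge x)\ge\E(U\wedge a)\qquad(a,x\ge0).
\end{equation}
Second, let $\varepsilon_t\ge0$ be bounded and measurable, $R_t=e^{-\int_0^t\varepsilon_sds}$ and $\widehat D_t=R_tD_t$. Then for $\xi\in\X(x)$,
\begin{equation}\label{kill}
\int_0^\infty\widehat D_t\,(g+\varepsilon_tu)(\xi_t,\lambda_t^c)\,dt\le u(x,\lambda),\quad\text{with equality if }\xi\in\Op(x,\lambda).
\end{equation}
Indeed, by Fubini's theorem the left side equals the weighted average $\int_0^\infty\varepsilon_tR_t\Phi_tdt+R_\infty\br g_\xi$.

\medskip\noindent\textit{Proof of Lemma \ref{comp}.}
The range of $\psi$ follows from $0\le Bu\le1/\alpha$. We have $Q1=\kappa-q-\lambda\overline F_U$ and $Qu=g-p+c$, so
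\[
Q\psi=A\kappa-Bg-\big(Aq-Bp+A\lambda\overline F_U+Bc\big).
\]
Here $Aq-Bp=q+\beta$. Since $A\ge Bp/q$, (\ref{elem}) gives $A\lambda\overline F_U+Bc\ge\lambda B\,\E(U\wedge(p/q))=\lambda$. Thus $Q\psi\le(A-1)\kappa-Bg$, and $\br{Q\psi}_\xi\le\psi(x,\lambda)-1/2$ for good paths.

Let $\varepsilon'>\varepsilon$ and suppose that $m=\sup_S(w-2\varepsilon'\psi)>0$. Then $\br{Qw}_\xi\le m+2\varepsilon'\psi(x,\lambda)-\varepsilon'$ for good paths. The hypothesis gives $m\le m+\varepsilon-\varepsilon'$, a contradiction. So $w\le2A\varepsilon'$ for all $\varepsilon'>\varepsilon$. \fin

\noindent\textit{Proof of Proposition \ref{glob}.}
\underline{Proof of (1):} Let $b=(q+d)/\alpha$ and $\omega(\lambda)=pb/(q(\lambda+b))$. Then $p-q\omega=\lambda q\omega/b$, $0\le-\omega'\le\omega/b$ and $Q\omega\le(\lambda F_U+\beta)\omega$. By (\ref{elem}),
\[
p-c+Q\omega-\kappa\omega-d(\lambda-\ul)\omega'\le\lambda\big(\alpha\omega-\E(U\wedge\omega)\big)\le0 .
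\]
The last step uses $\omega\le p/q$ and the concavity of $a\mapsto\E(U\wedge a)$. Hence, for every path,
\[
\br{p-c+Q\omega}_\xi\le-\int_0^\infty\frac{d}{dt}\big(D_t\omega(\lambda_t^c)\big)dt=\omega(\lambda).
\]
So $u-\omega\le\br{Q(u-\omega)}_\xi$ for optimal $\xi$, and Lemma \ref{comp} gives $u\le\omega$. Using the path $\xi\equiv0$, on which $g\ge p$, we also get
\begin{equation}\label{intD}
p\int_0^\infty D_t\,dt\le u(0,\lambda)\le C/(1+\lambda).
\end{equation}

\noindent\underline{Proof of (2):} Fix $\varepsilon>0$ and put $w(x,\lambda)=u(x,\lambda)-u(x,\lambda+\varepsilon(1+\lambda))\ge0$. The decay curve from $\lambda+\varepsilon(1+\lambda)$ is $\lambda_t^c+\varepsilon_t$, where $\varepsilon_t=\varepsilon(1+\lambda)e^{-dt}\le\varepsilon(1+\lambda^c_t)$. By (F1),
\[
g(y,\lambda^c_t+\varepsilon_t)\ge g(y,\lambda_t^c)-\varepsilon_t\E(U\wedge y)-Qw(y,\lambda_t^c).
\]
Use $\xi\in\Op(x,\lambda)$ as a competitor for the larger intensity. With (\ref{kill}) and $\widehat D\le D$ we obtain
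\begin{align*}
w(x,\lambda)&\le\int_0^\infty D_t\varepsilon_t\big(u(\xi_t,\lambda_t^c)+\E(U\wedge\xi_t)\big)dt+\br{Qw}_\xi\\
&\le\varepsilon(1+1/q)\br{\kappa u+c}_\xi+\br{Qw}_\xi .
\end{align*}
Now $\br{\kappa u}_\xi\le p/q$ and $\br c_\xi=\br{p+Qu}_\xi-u(x,\lambda)\le p/q$. Lemma \ref{comp} gives $w\le C\varepsilon$.

\medskip\noindent\underline{Proof of (3):} By Lemma \ref{jump} it suffices to take $t=0$, and we may assume $\xi_0>0$. By (1), $g\le C_1-c$ for a constant $C_1$. By (2), $u(y,\lambda_s^c)\le u(y,\lambda)+C_2s$ for $s\le1$ and all $y$, because $\lambda-\lambda_s^c\le(e^{ds}-1)\lambda^c_s$.

Take $0<y<\xi_0$ and put $s=1\wedge\inf\{t:\xi_t\le y\}>0$ and $\Gamma=e^{-d}c(y,\lambda)-C_1$. Then $g(\xi_t,\lambda_t^c)\le-\Gamma$ for $t<s$. If $\Gamma>0$, the equality $\Phi_0=\Phi_s$ gives
\[
0\le u(\xi_0,\lambda)\le D_s\big(u(\xi_s,\lambda_s^c)-\Gamma s\big).
\]
If $s=1$, this implies $\Gamma\le p/q$. If $s<1$, then $\xi_s\le\xi_0$, so $u(\xi_s,\lambda^c_s)\le u(\xi_0,\lambda)+C_2s$ and hence $\Gamma\le C_2$. Letting $y\uparrow\xi_0$, we find $c(\xi_0,\lambda)\le C_3$, where we may take $C_3\ge p$. Thus $\xi_0\le C_3/q$. By concavity $\E(U\wedge\xi_0)\ge\xi_0\alpha p/C_3$, so that $\lambda\xi_0\le C_3^2/(\alpha p)$.

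\medskip\noindent\underline{Proof of (4):} Let $\xi\in\Op(x',\lambda)$ and $y=\xi_0$, so that $u(x',\lambda)=u(y,\lambda)$. There is nothing to prove if $y\le x$. Otherwise apply (\ref{dpp}) to the path $x+pt$ at time $s=(y-x)/p$. Up to that time $g\ge-\kappa(\lambda)y$, so
\[
u(x,\lambda)\ge-s\kappa(\lambda)y+(1-s\kappa(\lambda))u(y,\lambda).
\]
By (1) and (3), $\kappa(\lambda)(y+u(y,\lambda))\le C$, and the claim follows. \fin

\subsection{Proofs of Section \ref{s4}}\label{a2}

\noindent\textit{Proof of Theorem \ref{rate}.}
Given $(x,\lambda)$, take $\xi\in\Op(\rho^\delta(x),\lambda)$, with dividends $\ell$. The levels $z_n=h\lceil\xi_{n\delta}/h\rceil\le M+h$ define a path $\xi^\delta\in\X^\delta(x)$ with
\[
0\le\xi^\delta_t-\xi_t\le h+\ell_t-\ell_{\delta\lfloor t/\delta\rfloor}.
\]
In the surplus variable, $Qu$ is non-decreasing and $c$ is $\kappa$-Lipschitz. With Fubini's theorem and (\ref{parts}) we get
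\begin{align*}
\br g_\xi-\br g_{\xi^\delta}&\le\int_0^\infty D_t\kappa(\lambda_t^c)(\xi^\delta_t-\xi_t)dt
\le h+\int_{(0,\infty)}(D_s-D_{s+\delta})d\ell_s\\
&\le h+\delta\kappa(\lambda)\int_{(0,\infty)}D_sd\ell_s\le h+\delta\kappa(\lambda)\Big(\xi_0+p\int_0^\infty D_tdt\Big).
\end{align*}
By (\ref{intD}) and Proposition \ref{glob}(3),(4), it follows that
\begin{equation}\label{saw}
\br g_{\xi^\delta}\ge u(x,\lambda)-C\delta .
\end{equation}
If $C\delta\le1/(2B)$, the path $\xi^\delta$ is good. By (\ref{fj}), $u-u^\delta\le C\delta+\br{Q(u-u^\delta)}_{\xi^\delta}$, so Lemma \ref{comp} gives $u-u^\delta\le2AC\delta$. For larger $\delta$ use $u\le p/q$.

For the lower bound let $\lambda=\lambda(\delta)$ satisfy $\lambda\delta\to\theta\in(0,\infty)$. A path in $\X^\delta(0)$ has $\xi_t\le pt$ and $\ell_t\le h\lfloor t/\delta\rfloor$. By (\ref{Vform}) for $V^\delta$ and Proposition \ref{glob}(1),
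\begin{equation}\label{large}
V^\delta(0,\lambda)\le h\sum_{n\ge1}D_{n\delta}+\int_0^\infty D_t\big(\lambda F_U(pt)+\beta\big)\Big(pt+\frac C{1+\lambda_t^c}\Big)dt .
\end{equation}
We have $D_{\delta s}\to e^{-\theta s}$ and $D_t\le\exp(-qt-e^{-d}\lambda(t\wedge1))$. Times $t>1$ therefore contribute $o(\delta)$. For $t\le1$ substitute $t=\delta s$ and use $\lambda_t^c\ge e^{-d}\lambda$, $F_U(0^+)=0$ and dominated convergence. The right side of (\ref{large}) is then seen to be $h/(e^\theta-1)+o(\delta)$. In the same way (\ref{intD}) gives $V(0,\lambda)\ge h/\theta+o(\delta)$. Hence
\begin{equation}\label{low}
V(0,\lambda)-V^\delta(0,\lambda)\ge h\Big(\frac1\theta-\frac1{e^\theta-1}\Big)+o(\delta).
\end{equation}
The bracket tends to $1/2$ as $\theta\to0$. \fin

\subsection{Proofs of Section \ref{s5}}\label{a3}

In this subsection (D) holds, and constants may depend on $f$. Write
\[
g(x,\lambda)=g^0(x,\lambda)+\beta\int u(x,\lambda+y)dF_Y(y).
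\]
Since $u(\cdot,\lambda)$ is Lipschitz, $g^0(\cdot,\lambda)$ is continuously differentiable, with
\begin{equation}\label{g0}
g^0_x(x,\lambda)=-q-\lambda\overline F_U(x)+\lambda u(0,\lambda)f(x)+\lambda\int_0^xu_x(z,\lambda)f(x-z)dz .
\end{equation}
On $[0,M+1]$ this derivative has a modulus of continuity $\lambda\varpi_0$, with $\varpi_0$ independent of $\lambda$. By Proposition \ref{glob}, $g(\cdot,\lambda)$ is Lipschitz with constant $C\kappa(\lambda)$, and $g$ is Lipschitz on bounded subsets of $S$. These bounds justify the uses of dominated convergence below.

\medskip\noindent\textit{Proof of Proposition \ref{semi}.}
Fix $a,a'$, put $r=a'/a$ and define, for $(x,\lambda)\in S$,
\[
w(x,\lambda)=\max_{0\le b\le a\wedge x}\big((1+r)u(x,\lambda)-ru(x-b,\lambda)-u(x+rb,\lambda)\big)\ge0 .
\]
Let $\xi\in\Op(x,\lambda)$, $0\le b\le a\wedge x$ and $b_t=b\wedge\inf_{s\le t}\xi_s$. As $b_t$ is non-increasing, the path $\xi_t+rb_t$ is in $\X(x+rb)$. The non-negative path $\xi_t-b_t$ is in $\X(x-b)$, because $\xi_0-b_0\le x-b$ and $b_s-b_t\le\ell_t-\ell_s$ for $s<t$. Moreover,
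\[
(1+r)g(\xi_t,\lambda_t^c)-rg(\xi_t-b_t,\lambda_t^c)-g(\xi_t+rb_t,\lambda_t^c)\le\lambda_t^c\,a'\varpi_0(a+a')+Qw(\xi_t,\lambda_t^c).
\]
Using the two paths in (\ref{fj}), we get $w(x,\lambda)\le a'\varpi_0(a+a')+\br{Qw}_\xi$. Lemma \ref{comp} gives (\ref{sc}) with $\varpi=2A\varpi_0$.

By (\ref{sc}), for $0<a<b\le1$ the difference quotient of $u(\cdot,\lambda)$ over $[x,x+a]$ exceeds the one over $[x,x+b]$ by at most $\varpi(b)$. So the right derivative exists, and similarly the left one. For any real function, the set where both one-sided derivatives exist and differ is countable. \fin

On $[0,M+1]$ the function $g$ satisfies (\ref{sc}) with modulus $\lambda\varpi_0+\beta\varpi$. For both $u$ and $g$, the left derivative is at most the right one. Hence $g(\cdot,\lambda)$ is differentiable at $x>0$ if and only if $u(\cdot,\lambda+y)$ is differentiable at $x$ for $F_Y$-almost all $y$.

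We need one more consequence. Let $v$ be $u$ or $g$, with $x\le M$ in the second case. If $v(\cdot,\lambda)$ is differentiable at $x>0$, then
\begin{equation}\label{sd}
v(y',\lambda')-v(y,\lambda')=(y'-y)\big(v_x(x,\lambda)+o(1)\big)\quad\text{as }y,y'\to x,\ \lambda'\to\lambda .
\end{equation}
To see this, let $y<y'$ and use (\ref{sc}) to bound the quotient over $[y,y']$ by those over $[x-a,y]$ and $[y',x+a]$. Pass to the limit by continuity of $v$, and then let $a\to0$. At $x=0$, (\ref{sd}) always holds with $\lambda'=\lambda$ fixed. There the quotient over $[0,y]$ gives the lower bound, the case $y=0$ being immediate.

The next lemma contains the first-order conditions for an optimal path.

\begin{lemma}\label{foc}
Let $(x,\lambda)\in\R$ and $\xi\in\Op(x,\lambda)$. Put $\zeta=\inf\{t:\ell_t>0\}$ and $\gamma_t=D_tg_x(\xi_t,\lambda_t^c)$.
\begin{enumerate}
\item[(a)] For almost every $t$ with $\xi_t>0$, the function $g(\cdot,\lambda_t^c)$ is differentiable at $\xi_t$.
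\item[(b)] $\int_0^\zeta\gamma_tdt\ge0$, and this integral equals $u_x(x,\lambda)$ if $x>0$.
\item[(c)] $\int_\zeta^\infty\gamma_tdt\le0$ and $2\br k_\xi=\br{Qu_x}_\xi-\int_\zeta^\infty\gamma_tdt$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{foc}.}
Since $\xi$ is bounded, $\zeta<\infty$. Where $\xi_t>0$, let $\gamma^-_t\le\gamma_t$ be defined with the left derivative. The path has only downward jumps, so $\{t>\zeta:\xi_t>0\}$ is open. Let $J=(t_0,t_1)$ be one of its components. Then $\xi_{t_1}=0$ if $t_1<\infty$, and $\xi_{t_0}=0$ if $t_0>\zeta$. For small $a>0$, each of the following modifications of $\xi$ lies in $\X(x)$.
\begin{itemize}
\item Replace $\xi$ by $(\xi-a)^+$ on $[t_0,t_1)$.
\item If $t_0=\zeta$, replace $\xi$ by $\xi+(a\wedge\ell)$ on $[t_0,t_1)$. Note that $\ell>0$ on $J$.
\item If $t_0>\zeta$, replace $\xi$ by $\xi+a$ on $[t_0,t_1)$ and by $\max\{\xi_t,a-p(t_0-t)\}$ on $[0,t_0)$. The latter change affects $\br g$ only by $O(a^2)$.
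\end{itemize}
None of them increases $\br g$. Dividing by $a$ and letting $a\to0$ gives $\int_J\gamma\le0\le\int_J\gamma^-$. Therefore $\gamma^-=\gamma$ a.e.\ on $J$ and $\int_J\gamma=0$. This proves (a) for $t>\zeta$. Since $\xi_t=x+pt>0$ on $(0,\zeta)$, it also gives
\[
\int_\zeta^\infty\gamma_tdt=\int_{\{\xi_t=0\}}\gamma_tdt .
\]
By (\ref{g0}), $Qu_x(0,\lambda)-g_x(0,\lambda)=2k(0,\lambda)$ for every $\lambda$, and the identity in (c) follows. The inequality in (c) is obtained from the competitor $\xi+(a\wedge\ell)$ on $[0,\infty)$.

For $a\in\mathbb R$, consider the path equal to $(x+a+pt)^+$ on $[0,\zeta)$ and to $\xi_t\wedge(x+a+pt)^+$ afterwards. It lies in $\X((x+a)^+)$, differs from $\xi$ by at most $|a|$, and equals $\xi_t$ as soon as $|a|<\ell_t$. Hence
\[
u((x+a)^+,\lambda)-u(x,\lambda)\ge
\begin{cases}a\int_0^\zeta\gamma_tdt+o(a)&\text{as }a\downarrow0,\\[0.1cm]
a\int_0^\zeta\gamma^-_tdt+o(a)&\text{as }a\uparrow0.\end{cases}
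\]
If $x>0$, this gives $\int_0^\zeta\gamma\le u_x(x,\lambda)\le\int_0^\zeta\gamma^-$, which proves (b) and the rest of (a). If $x=0$, the second line gives (b), and (a) holds for $t<\zeta$ by the definition of $\R$. \fin

\noindent\textit{Proof of Proposition \ref{reg}.}
The set where the one-sided derivatives of $u$ in $x$ differ is Borel and has countable sections for fixed $\lambda$. So it is a null set, and $\R$ is Borel and of full measure. For fixed $y$, the map $(t,\lambda)\mapsto(pt,\lambda_t^c+y)$ is a diffeomorphism onto its image. By Fubini's theorem, $(0,\lambda)\in\R$ for almost all $\lambda$. If $F_Y$ has a density, the same argument with $(t,y)\mapsto(pt,\lambda_t^c+y)$ applies to every $\lambda$.

Let $(x,\lambda)\in\R$ and $\xi\in\Op(x,\lambda)$. The claim part of $\br{QI_{S\setminus\R}}_\xi$ vanishes because $\lambda_t^c\in\Lambda$ and $U$ has a density. The catastrophe part vanishes on $\{t:\xi_t>0\}$ by Lemma \ref{foc}(a). On $\{t:\xi_t=0\}$ it clearly vanishes if $F_Y$ has a density. Otherwise $\lambda>\ul$, so $t\mapsto\lambda_t^c$ has non-zero derivative. For each $y$ we then have $(0,\lambda_t^c+y)\in\R$ for almost all $t$. \fin

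We turn to the scaled error $e^\delta=(u-u^\delta)/h$. By Theorem \ref{rate}, $0\le e^\delta\le C$. By (\ref{fj}), for $x_\delta\in\G$ and $\xi^\delta\in\X^\delta(x_\delta)$,
\begin{equation}\label{split}
e^\delta(x_\delta,\lambda)\le\frac{u(x_\delta,\lambda)-\br g_{\xi^\delta}}h+\br{Qe^\delta}_{\xi^\delta},
\end{equation}
with equality if $\xi^\delta$ is a maximizer for $u^\delta(x_\delta,\lambda)$. We write $e^\delta=\bar e^\delta+r^\delta$, where
\[
\bar e^\delta(y,\lambda)=e^\delta(\rho^\delta(y),\lambda),\qquad r^\delta(y,\lambda)=\frac{u(y,\lambda)-u(\rho^\delta(y),\lambda)}h .
\]

\begin{lemma}\label{avg}
Let $(x,\lambda)\in\R$ and $\xi\in\Op(x,\lambda)$. If sawtooth paths $\xi^\delta$ converge a.e.\ to $\xi$ along a sequence $\delta\to0$, then $\br{Qr^\delta}_{\xi^\delta}\to\frac12\br{Qu_x}_\xi$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{avg}.}
The functions $r^\delta$ are uniformly bounded. We use that $\int\phi(t)\{t/\delta\}dt\to\frac12\int\phi$ for every integrable $\phi$.

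For the claim part, fix $t$ with $\xi^\delta_t\to\xi_t$. For almost all $z$ we have $r^\delta(z,\lambda_t^c)-\{z/h\}u_x(z,\lambda^c_t)\to0$. The kernels $f(\xi_t^\delta-z)I_{\{z\le\xi^\delta_t\}}$ converge in $L^1([0,\infty),dz)$. Hence
\[
\int_0^{\xi^\delta_t}r^\delta(z,\lambda_t^c)f(\xi_t^\delta-z)dz\to\frac12\int_0^{\xi_t}u_x(z,\lambda_t^c)f(\xi_t-z)dz,
\]
and we integrate over $t$. For the catastrophe part, $\xi_t^\delta-\rho^\delta(\xi_t^\delta)=h\{t/\delta\}$. By Proposition \ref{reg} and (\ref{sd}),
\[
r^\delta(\xi^\delta_t,\lambda_t^c+y)-\{t/\delta\}\,u_x(\xi_t,\lambda_t^c+y)\to0
\]
for $dt\otimes dF_Y$-almost all $(t,y)$. Averaging in $t$ gives the result. \fin

Fix an arbitrary sequence $\delta\to0$. Along it, define
\begin{align*}
\underline K(x,\lambda)&=\sup_{m\in\mathbb N}\ \liminf_{\delta}\ \min\{e^\delta(y,\lambda):y\in\G,\ |y-x|\le1/m\},\\
\overline K(x,\lambda)&=\sup_{m\in\mathbb N}\ \limsup_{\delta}\ \max\{e^\delta(y,\lambda):y\in\G,\ |y-x|\le mh\}\qquad(x>0),
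\end{align*}
and $\overline K(0,\lambda)=\limsup_\delta e^\delta(0,\lambda)$. These are bounded Borel functions with $0\le\underline K\le\overline K$. Note that the two definitions use windows of different sizes. The next two lemmas are the core of the proof of Theorem \ref{main}.

\begin{lemma}\label{inf}
On $\R$ we have $\underline K(x,\lambda)\ge\inf_{\xi\in\Op(x,\lambda)}\br{k+Q\underline K}_\xi$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{inf}.}
Choose a subsequence and grid points $x_\delta\to x$ with $e^\delta(x_\delta,\lambda)\to\underline K(x,\lambda)$. Let $\xi^\delta$, with levels $z_n$, give equality in (\ref{split}). Then $\br g_{\xi^\delta}\ge u(x_\delta,\lambda)-Ch$. By Helly's theorem and the continuity of $g$ and $u$, a further subsequence converges a.e.\ to some $\xi\in\Op(x,\lambda)$.

If $y_\delta\to y$, then $\liminf\bar e^\delta(y_\delta,\lambda')\ge\underline K(y,\lambda')$ for every $\lambda'$. Fatou's lemma and Lemma \ref{avg} give
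\begin{equation}\label{i1}
\liminf\br{Qe^\delta}_{\xi^\delta}\ge\br{Q\underline K}_\xi+\tfrac12\br{Qu_x}_\xi .
\end{equation}

Let $\zeta$ and $\gamma$ be those of $\xi$. We construct a path $\eta^\delta$ that lies on average $h/2$ below $\xi^\delta$ after time $\zeta$. Put $J_n=[(n-\frac12)\delta,(n+\frac12)\delta)$, and let $n_0$ be the first $n$ with $(n-\frac12)\delta\ge\zeta$. Before $J_{n_0}$ set $\eta^\delta=\xi^\delta$. For $t\in J_n$ with $n\ge n_0$, set
\[
\eta^\delta_t=\begin{cases}\xi_t^\delta-h/2&\text{if }z_n=z_{n-1}+h,\\ z_{\lfloor t/\delta\rfloor}&\text{if }z_n\le z_{n-1}.\end{cases}
\]
On $J_n$ this path leads from $z_{n-1}$ to $z_n$, either with slope $p$ or with at most one downward jump. So $\eta^\delta\in\X(x_\delta)$. In both cases $0\le\xi^\delta-\eta^\delta\le h$ and $\int_{J_n}(\xi^\delta_t-\eta^\delta_t)dt=h\delta/2$. Thus $(\xi^\delta-\eta^\delta)/h$ converges to $\frac12I_{(\zeta,\infty)}$ in the weak-$*$ topology of $L^\infty$. By Lemma \ref{foc}(a) and (\ref{sd}),
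\begin{align*}
\frac{u(x_\delta,\lambda)-\br g_{\xi^\delta}}h&\ge\frac{\br g_{\eta^\delta}-\br g_{\xi^\delta}}h\\
&=\int_0^\infty\gamma_t\frac{\eta_t^\delta-\xi_t^\delta}h\,dt+o(1)=-\frac12\int_\zeta^\infty\gamma_tdt+o(1).
\end{align*}
Adding (\ref{i1}) and using Lemma \ref{foc}(c), we get $\underline K(x,\lambda)\ge\br{k+Q\underline K}_\xi$. \fin

\begin{lemma}\label{sup}
On $\R$ we have $\overline K(x,\lambda)\le\inf_{\xi\in\Op(x,\lambda)}\br{k+Q\overline K}_\xi$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{sup}.}
Fix $\xi\in\Op(x,\lambda)$, $m\in\mathbb N$ and $x_\delta\in\G$ with $|x_\delta-x|\le mh$, where $x_\delta=0$ if $x=0$. We have to show that $\limsup e^\delta(x_\delta,\lambda)\le\br{k+Q\overline K}_\xi$.

\medskip\noindent\underline{Step 1: a random sawtooth path.}
Let $\vartheta_1,\vartheta_2$ be independent and uniform on $(0,1)$. In this proof $\E$ refers to these two variables. Put $s_n=(n+\vartheta_1)\delta$, $s(t)=s_{\lfloor t/\delta\rfloor}$ and
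\[
z_n=\begin{cases}x_\delta+nh&\text{if }s_n<\zeta,\\
\min\{x_\delta+nh,\ h\lfloor\xi_{s_n}/h+\vartheta_2\rfloor\}&\text{if }s_n\ge\zeta.\end{cases}
\]
Since $\xi_{s_{n+1}}\le\xi_{s_n}+h$, these levels define a path $\xi^\delta\in\X^\delta(x_\delta)$. Since $\xi_s\le x+ps$, with equality for $s<\zeta$,
\begin{equation}\label{close}
|\xi^\delta_t-\xi_{s(t)}|\le(m+2)h\quad\text{for all }t.
\end{equation}
In particular $\xi^\delta\to\xi$ a.e. For fixed $t>\zeta$ and small $\delta$, the dividends $\ell_{s(t)}$ are bounded away from zero, so the minimum is attained by its second term. As $\E\lfloor a+\vartheta_2\rfloor=a$, we have for fixed $t$ and small $\delta$
\begin{equation}\label{mean}
\E(\xi_t^\delta-\xi_{s(t)})=\begin{cases}x_\delta-x+h(\{t/\delta\}-\frac12)&\text{if }t<\zeta,\\ h\{t/\delta\}&\text{if }t>\zeta.\end{cases}
\end{equation}
Since $\ell$ is monotone, $\xi$ is differentiable at almost every $t>0$. Its derivative vanishes there if $\xi_t=0$, because $\xi\ge0$. So for almost every $t$,
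\begin{equation}\label{diff}
\xi_{s(t)}-\xi_t=O(h),\qquad\text{and}\qquad\xi_{s(t)}=o(h)\ \text{ if }\xi_t=0 .
\end{equation}

\noindent\underline{Step 2: the first term of (\ref{split}).}
Put $G(t,y)=D_tg(y,\lambda_t^c)$. By (\ref{sd}), Lemma \ref{foc}(a), (\ref{close}) and (\ref{mean}),
\begin{equation}\label{space}
\E\int_0^\infty\big(G(t,\xi_t^\delta)-G(t,\xi_{s(t)})\big)dt=(x_\delta-x)\int_0^\zeta\gamma_tdt+\frac h2\int_\zeta^\infty\gamma_tdt+o(h).
\end{equation}
The time $s(t)$ is uniform on the cell $[n\delta,(n+1)\delta)$ that contains $t$. Exchanging the two time variables within each cell gives
\begin{equation}\label{time}
\E\int_0^\infty\big(G(t,\xi_{s(t)})-G(t,\xi_t)\big)dt=\frac12\,\E\int_0^\infty\Omega(t,s(t))\,dt,
\end{equation}
where
\[
\Omega(t,s)=\big(G(t,\xi_s)-G(t,\xi_t)\big)-\big(G(s,\xi_s)-G(s,\xi_t)\big).
\]
As $\xi\le M$ and $g$ is Lipschitz on bounded sets, $|\Omega(t,s(t))|\le C_\lambda\delta e^{-qt}$ for $\delta\le1$, with a constant that depends on $\lambda$. Moreover $\Omega(t,s(t))=o(\delta)$ for almost every $t$. If $\xi_t=0$, both brackets are $o(h)$ by (\ref{diff}). If $\xi_t>0$, both equal $\gamma_t(\xi_{s(t)}-\xi_t)+o(h)$ by (\ref{sd}) and (\ref{diff}). Hence (\ref{time}) is $o(h)$.

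By Lemma \ref{foc}(b), or trivially if $x=0$,
\[
u(x_\delta,\lambda)=\br g_\xi+(x_\delta-x)\int_0^\zeta\gamma_tdt+o(h).
\]
Together with (\ref{space}) and (\ref{time}) this gives
\begin{equation}\label{u1}
\frac{u(x_\delta,\lambda)-\E\br g_{\xi^\delta}}h\to-\frac12\int_\zeta^\infty\gamma_tdt .
\end{equation}

\noindent\underline{Step 3: the second term of (\ref{split}).}
Fix $\vartheta_1,\vartheta_2$. By (\ref{close}) and (\ref{diff}), $\rho^\delta(\xi_t^\delta)=\xi_t+O(h)$ for almost every $t$. If moreover $\xi_t=0$, then $\rho^\delta(\xi_t^\delta)=0$ for small $\delta$, because $\vartheta_2<1$. By the definition of $\overline K$, for such $t$ and all $y,z>0$,
\[
\limsup\bar e^\delta(\xi_t^\delta,\lambda_t^c+y)\le\overline K(\xi_t,\lambda_t^c+y),\qquad
\limsup\bar e^\delta(z,\lambda_t^c)\le\overline K(z,\lambda_t^c).
\]
Write the claim part of $Q$ with the kernel $f(\xi^\delta_t-z)$, as in Lemma \ref{avg}. That lemma and Fatou's lemma give
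\[
\limsup\E\br{Qe^\delta}_{\xi^\delta}\le\br{Q\overline K}_\xi+\tfrac12\br{Qu_x}_\xi .
\]
It remains to take expectations in (\ref{split}) and to use (\ref{u1}) and Lemma \ref{foc}(c). \fin

\noindent\textit{Proof of Theorem \ref{main}.}
Since $|k|\le C\kappa$, the numbers $\br k_\xi$ are bounded. Put $w=(\overline K-\underline K)I_\R\ge0$. By Lemmas \ref{inf} and \ref{sup} and Proposition \ref{reg},
\[
w(x,\lambda)\le\sup_{\xi\in\Op(x,\lambda)}\br{Qw}_\xi
\]
on $\R$, and this inequality is trivial outside $\R$. Lemma \ref{comp} gives $w=0$. So $K:=\overline K=\underline K$ solves (\ref{K}) on $\R$.

The same argument, applied to the absolute difference of two solutions, proves uniqueness. In particular $K$ does not depend on the chosen sequence $\delta\to0$. By the definitions of $\underline K$ and $\overline K$, this proves the last statement of the theorem and shows that $\bar e^\delta\to K$ on $\R$. Formula (\ref{exp}) follows from $V-V^\delta=h\bar e^\delta+hr^\delta$.

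It remains to bound $K$ from below. We know that $K\ge0$. By Lemma \ref{foc}(b),(c) and $u_x\ge0$, every optimal path from a regular state satisfies
\[
2\br k_\xi\ge\max\{0,-\br{g_x}_\xi\}.
\]
If $(1+\lambda')y\le M$, then $\lambda'F_U(y)\le M\sup f$. At such points, (\ref{g0}) and Proposition \ref{glob}(1),(4) give $g_x(y,\lambda')\le C-\kappa(\lambda')$. By Proposition \ref{glob}(3) and (\ref{intD}), $2\br k_\xi\ge1-C/(1+\lambda)$. Hence there is $\lambda_1>\ul$ such that $K\ge1/4$ at all regular states with $\lambda\ge\lambda_1$.

Choose $y_0>0$ with $\mathbb P(Y>2y_0)>0$, and put $t_0=y_0/(d\lambda_1)$. For $\lambda\le\lambda_1$ and $t\le t_0$ we have $\lambda_t^c\ge\lambda-y_0$. As $\br k_\xi\ge0$, equation (\ref{K}) gives
\[
K(x,\lambda)\ge\beta t_0e^{-\kappa(\lambda_1)t_0}\,\mathbb P(Y>2y_0)\,\inf\{K(x',\lambda'):(x',\lambda')\in\R,\ \lambda'\ge\lambda+y_0\}.
\]
Applying this at most $\lceil\lambda_1/y_0\rceil$ times yields $\inf_\R K>0$. \fin

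\noindent\textit{Proof of Corollary \ref{rich}.}
The bound follows from Theorem \ref{rate} and Proposition \ref{glob}(4). Let $(x,\lambda)\in\R$ with $x>0$. The two points of $\G$ adjacent to $x$ also belong to $\mathcal G_{\delta/2}$. At each of them, Theorem \ref{main} gives
\[
V-(2V^{\delta/2}-V^\delta)=2\cdot\tfrac h2K(x,\lambda)-hK(x,\lambda)+o(h)=o(h).
\]
Linear interpolation of $V(\cdot,\lambda)$ has error $o(h)$ at $x$, by differentiability. At $x=0$ use (\ref{exp}) directly. The last claim follows by dominated convergence. \fin

\subsection{Proofs of Section \ref{s6}}\label{a4}

We first describe the scheme up to the first jump. Let $\widetilde\lambda_0=\sigma(\lambda)$. Let $\widetilde\lambda_t-\ul$ decay at rate $d$ on each interval $[n\delta,(n+1)\delta)$, and put $\widetilde\lambda_{n\delta}=\sigma(\widetilde\lambda_{(n\delta)^-})$ for $n\ge1$. The claim intensity is $\widehat\lambda_t=\sigma(\widetilde\lambda_t)$, and
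\[
\lambda_t^c\le\widetilde\lambda_t\le\widehat\lambda_t\le\sigma(\lambda).
\]
Put $\varepsilon_t=\widehat\lambda_t-\lambda_t^c$, let $\widehat D$ be as in (\ref{kill}), and define
\begin{align*}
\widehat Q_tw(y)&=\widehat\lambda_t\int_{(0,y]}w(y-z,\widehat\lambda_t)dF_U(z)+\beta\int_0^\infty w(y,\widetilde\lambda_t+z)dF_Y(z),\\
\widehat{\mathcal S}w(x,\lambda)&=\sup_{\xi\in\X^\delta(x)}\int_0^\infty\widehat D_t\big(p-c(\xi_t,\widehat\lambda_t)+\widehat Q_tw(\xi_t)\big)dt .
\end{align*}
The value $\widehat{\mathcal S}w(x,\lambda)$ depends only on $(\rho^\delta(x),\sigma(\lambda))$. The function $\widehat u=\widehat V-x$ takes values in $[0,p/q]$, and $\widehat{\mathcal T}\widehat V=\widehat V$ by monotone convergence. Closing is dominated by paying out the surplus and continuing. So the iteration in the proof of Lemma \ref{jump} gives $\widehat u=\widehat{\mathcal S}\widehat u$.

\begin{lemma}\label{pert}
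(a) For all $(x,\lambda)\in S$,
\[
u(x,\lambda)-\widehat u(x,\lambda)\ge\E\big(U\wedge u(0,\lambda)\big)\int_0^\infty\widehat D_t\,\varepsilon_t\,dt .
\]
(b) If $\varepsilon_t\le\varepsilon(1+\lambda_t^c)$ for all $t$ and all initial intensities, then $u-\widehat u\le C(\delta+\varepsilon)$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{pert}.}
(a) By the monotonicity of $u$ in both variables and by (\ref{elem}),
\begin{align*}
p-c(y,\widehat\lambda_t)+\widehat Q_tu(y)&\le(g+\varepsilon_tu)(y,\lambda_t^c)-\varepsilon_t\big(\E(U\wedge y)+\overline F_U(y)u(y,\lambda_t^c)\big)\\
&\le(g+\varepsilon_tu)(y,\lambda_t^c)-\varepsilon_t\E\big(U\wedge u(0,\lambda)\big).
\end{align*}
By (\ref{kill}), the claimed inequality holds with $\widehat{\mathcal S}u$ in place of $\widehat u$. In particular $W:=x+\widehat{\mathcal S}u\le V$.

By (\ref{parts}), $W$ is the best value of following the scheme until the first jump and then receiving $V$. So $W\ge x$ and $W\ge\mathcal T_1W$. Splitting off a first action $\mathbf E_0$ and using $V\ge W$ after a jump gives $W\ge\widehat{\mathcal T}_0W$. As $\widehat{\mathcal T}$ is monotone, all its iterates started from $x$ are at most $W$. Hence $\widehat u\le\widehat{\mathcal S}u$.

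(b) Since $u\le p/q$, we may assume that $\delta+\varepsilon$ is small. Let $\xi$ be the good sawtooth path of (\ref{saw}). It is bounded by $M+2h$. By Proposition \ref{glob}(2), for $v=u$ and $v=\psi$,
\[
|\widehat Q_tv(\xi_t)-Qv(\xi_t,\lambda_t^c)|+|c(\xi_t,\widehat\lambda_t)-c(\xi_t,\lambda_t^c)|\le C\varepsilon\kappa(\lambda_t^c).
\]
Along the path, $|g|+|Q\psi|\le C\kappa$. Moreover,
\[
\int_0^\infty(D_t-\widehat D_t)\kappa(\lambda_t^c)dt\le C\varepsilon\int_0^\infty D_t\kappa(\lambda_t^c)\int_0^t\kappa(\lambda_s^c)ds\,dt=C\varepsilon .
\]
Put $w=u-\widehat u$. From $\widehat u=\widehat{\mathcal S}\widehat u$, (\ref{saw}) and Lemma \ref{comp} we obtain, for small $\varepsilon$,
\[
w(x,\lambda)\le C(\delta+\varepsilon)+\int_0^\infty\widehat D_t\widehat Q_tw(\xi_t)dt,\qquad
\int_0^\infty\widehat D_t\widehat Q_t\psi(\xi_t)dt\le\psi(x,\lambda)-\frac14 .
\]
Also $\int_0^\infty\widehat D_t\widehat Q_t1(\xi_t)dt\le1$. As in the proof of Lemma \ref{comp}, $\sup_S(w-4\varepsilon'\psi)$ cannot be positive for $\varepsilon'>C(\delta+\varepsilon)$. This proves (b). \fin

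\noindent\textit{Proof of Theorem \ref{full}.}
Each rounding adds at most $\Delta$, and earlier errors are multiplied by $e^{-d\delta}$ in each step. So for $\delta\le1$,
\[
\varepsilon_t\le\Delta+\frac{\Delta}{1-e^{-d\delta}}\le C\,\frac\Delta\delta .
\]
Lemma \ref{pert} gives $\widehat V^{\delta,\Delta}\le V$ and the upper bound.

For the lower bound, assume $d\delta\le1/2$ and put $\nu=\min\{1,\Delta/(2d\delta)\}$ and $\lambda=\sigma(\ul+\nu)\le\ul+2$. Then
\[
\lambda-\lambda^c_\delta\le d\delta(\lambda-\ul)<d\delta(\nu+\Delta)\le\Delta .
\]
So the rounding undoes the decay in every step, and $\widehat\lambda_t=\lambda$ for all $t$. Consequently $\varepsilon_t\ge\nu(1-e^{-dt})$ and $\widehat D_t\ge e^{-\kappa(\ul+2)t}$. By (\ref{intD}), $u(0,\lambda)\ge p/\kappa(\ul+2)$. Lemma \ref{pert}(a) shows that the error at this $\lambda$ is at least a positive constant times $\min\{1,\Delta/\delta\}$.

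Finally take $\lambda=\sigma(1/\delta)$, so that $\lambda\delta\to1$ uniformly in $\Delta\le1$. Since $\widehat D\le D$, $\lambda_t^c\le\widetilde\lambda_t\le\widehat\lambda_t\le\lambda$ and $\widehat V^{\delta,\Delta}\le V$, the bound (\ref{large}) also holds for $\widehat V^{\delta,\Delta}(0,\lambda)$. By (\ref{low}) with $\theta=1$, the error at $(0,\lambda)$ is at least $h/3$ for small $\delta$. The two lower bounds together give the claim. \fin

\noindent\textit{Proof of Proposition \ref{geo}.}
Only surplus levels up to $M+2h$ have to be stored, since any excess is paid at once. This gives the number of states.

Let $\lambda\le\max\mathcal H$. Decay over a time $\delta$ maps each point of $\mathcal H$, except the lowest, exactly to the preceding one. Also $\sigma(\lambda)-\ul\le\max\{\delta,e^{d\delta}(\lambda-\ul)\}$. Hence for $t\in[n\delta,(n+1)\delta)$,
\[
\widehat\lambda_t-\ul\le\widetilde\lambda_{n\delta}-\ul=\max\{\delta,e^{-nd\delta}(\sigma(\lambda)-\ul)\}\le\max\{\delta,e^{2d\delta}(\lambda_t^c-\ul)\}.
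\]
So $\varepsilon_t\le C\delta(1+\lambda_t^c)$.

Because of the truncation, the supremum in $\widehat{\mathcal S}$ now runs over the paths with all $z_n\le M+h$, and $\widehat{\mathcal S}w=0$ for $\lambda>\max\mathcal H$. Still $0\le\widehat{\mathcal S}u\le u$, so the proof of Lemma \ref{pert}(a) gives $\widehat u\le u$. The path used in the proof of Lemma \ref{pert}(b) has $z_n\le M+h$, so the two final inequalities of that proof hold for $\lambda\le\max\mathcal H$. For $\lambda>\max\mathcal H\ge1/\delta$ we have $w=u\le C\delta$ by Proposition \ref{glob}(1). With $\varepsilon'$ a sufficiently large multiple of $\delta$, these states satisfy $w-4\varepsilon'\psi\le0$, and the argument by contradiction applies to the remaining ones. Thus $w\le C\delta$ on $S$. \fin

\end{document}
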